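# Tight Sampling Bounds for Multi-stage Stochastic Optimization with Bounded Cost Inflation

Claude

*Autonomous unpublished manuscript*

**Abstract**

In a $k$-stage stochastic optimization problem the input is disclosed gradually, purchases may be made at every stage, and prices rise by a factor of at most $\lambda$ per stage. The distribution is available only through conditional sampling. Swamy and Shmoys gave an approximation scheme for a broad class of such linear programs. Its sample size is a polynomial in the input size whose degree grows with $k$, and in general its guarantee has an additive term.

We determine the sample complexity of this class up to a factor $k^{O(k)}$. With $m$ purchasable actions, $\lambda\cdot O\big(k^2\lambda\epsilon^{-2}\ln(km\lambda/\epsilon)\big)^{k-1}$ samples give a purely multiplicative $(1+\epsilon)$-guarantee. The leading $\lambda$ disappears when the first-stage constraints are covering constraints. Both bounds are matched by lower bounds for small $\epsilon$ and $m\ge(\lambda/\epsilon)^{16}$. We also show that the sample average approximation method needs a number of samples only nearly linear in $m$, for every fixed $k$. The analysis extends to integer programs and approximate solvers, which gives a multi-stage version of a theorem of Charikar, Chekuri and Pál.

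## 1 Introduction

A planner who learns about demand gradually must weigh buying early, at a low price, against buying late, with better information. Multi-stage stochastic programming models this with a tree whose nodes are the possible histories. In $k$-stage fractional set cover, for example, each node offers $m$ sets at its own prices, each leaf names the elements to be covered, and the purchases along every root-leaf path must cover those elements. The aim is to minimize the expected cost. The tree is far too large to read, so the algorithm has only a black box that samples a continuation of any given history.

Swamy and Shmoys [21] studied a general class of linear programs of this kind, with arbitrary correlations between stages and with prices that grow by a factor of at most $\lambda$ per stage. They analyzed the *sample average approximation* (SAA) method, which solves the problem on a sampled tree. Their main theorem [21, Theorem 7.5] says that, for constant $k$, polynomially many samples yield a first-stage decision of cost at most $(1+\epsilon)OPT$ plus a small additive term. They remove the additive term for programs without intermediate constraints, under further assumptions. The degree of the polynomial, in the input size as well as in $\lambda/\epsilon$, grows with $k$.

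Our main result gives the right sample size for this class. Let
$$\mathcal N=Ck^2\lambda\epsilon^{-2}\ln(km\lambda/\epsilon),$$
where $C$ is a sufficiently large absolute constant. We show that $\lambda\mathcal N^{k-1}$ samples suffice for a purely multiplicative $(1+\epsilon)$-guarantee on the whole class, and that $\mathcal N^{k-1}$ suffice when the first-stage constraints are covering constraints (Theorem 5.2). The guarantee covers the first-stage decision and also a complete policy. The bounds do not depend on the number of constraints, the magnitude of the data, the radius of the feasible region, or any estimate of $OPT$.

Theorem 7.1 shows that no algorithm does substantially better. For fixed $k$, $\lambda\ge2$, small $\epsilon$ and $m\ge(\lambda/\epsilon)^{16}$, the two sample complexities are
$$\Theta\Big(\lambda\Big(\frac{\lambda\ln m}{\epsilon^2}\Big)^{k-1}\Big)\qquad\text{and}\qquad\Theta\Big(\Big(\frac{\lambda\ln m}{\epsilon^2}\Big)^{k-1}\Big).$$
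For growing $k$, a gap of $O(k^7)$ per stage remains.

We also improve the bound for the SAA method itself (Theorem 6.3). Only the root needs a number of samples proportional to $m$, and $\mathcal N$ samples suffice at every other node. The running time is then $(k\lambda/\epsilon)^{O(k)}$ times a polynomial in the input size whose degree is independent of $k$. With larger sample sizes the theorem holds for 0-1 programs, and it allows the sampled problem to be solved only approximately. An $\alpha$-approximation algorithm for explicitly given trees thus yields an $\alpha(1+\epsilon)$-approximate first-stage decision in the black-box model. Swamy and Shmoys asked for such a reduction. Charikar, Chekuri and Pál [8] obtained it for two stages, and our guarantee, like theirs, concerns the first-stage decision.

The difficulty with multiplicative guarantees is that rare, expensive scenarios make $OPT$ impossible to estimate. The proof in [21] therefore compares subgradients on a fine grid, and its induction enlarges the inflation factor at every level. We prove instead that the *expected* optimal value of a sampled subtree is within a factor $1+\epsilon$ of the true value. This statement passes from one level to the next with no loss in $\lambda$. For linear programs it follows from an online algorithm whose cost, on every input sequence, is within a factor $1+\epsilon$ of the best fixed decision.

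Most other work on multi-stage sampling concerns additive error, with bounds that depend on diameters, variances or Lipschitz constants. In the present class these can be exponentially large compared with $OPT$. Shapiro [18] and Reaiche [16] give upper and lower bounds for SAA. Lan and Zhou [12] give a nested stochastic approximation method that passes through the tree once, and our algorithm shares this structure. Cetin, Chen and Goldberg [7] and Zhang and Jaillet [22] avoid exponential dependence on the horizon when the permitted error is proportional to the horizon, at a cost exponential in the inverse accuracy. Şen, Hu and Kuhn [17] obtain accuracy exponents independent of the horizon for a related class of nested problems.

For multiplicative error, Shmoys and Swamy [19] showed that $\Omega(\lambda)$ samples are needed already for two stages. Baveja et al. [1] reduced the sample sizes in the framework of [8]. Levi, Roundy and Shmoys [13] gave distribution-free bounds for single-item inventory problems. Byrka and Srinivasan [4] improved the rounding step of [21], while relying on [21] for sampling.

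## 2 Preliminaries

The distribution is a finite tree with $k\ge2$ levels and root $r$ at level 1. A node $v$ has conditional probability $q_v$ given its parent. There are $m$ actions, with prices $w^u\in\mathbb R^m_{\ge0}$ at node $u$. We are given $\lambda\ge1$ such that $w^v\le\lambda w^u$ whenever $v$ is a child of $u$. A *sample* is one call to the black box, which takes a node and returns a random path from it to a leaf, together with the data on that path. The input size $\mathcal I$ bounds the encoding length of the data at a node. Throughout, $\epsilon,\gamma,\delta\in(0,1]$, $|y|$ is the $\ell_1$ norm, and $a_+=\max(a,0)$.

Let $X$ denote the total of all earlier purchases. In a *linear program*, the remaining cost at a leaf $u$ is
$$f_u(X)=\min\{w^u\cdot y+c^u\cdot s:\ y,s\ge0,\ D^us+T^u(X+y)\ge d^u\}.\tag{1}$$
At any other node $u\ne r$ it is
$$f_u(X)=\min_{y\in Y_u(X)}\Big(w^u\cdot y+\sum_{v\in\mathsf{child}(u)}q_vf_v(X+y)\Big),$$
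where $Y_u(X)=\{y\ge0:T^u(X+y)\ge d^u\}$. The problem is
$$OPT=\min_{x\in\mathcal P}h(x),\qquad h(x)=w^r\cdot x+\sum_{v\in\mathsf{child}(r)}q_vf_v(x),$$
for a nonempty polyhedron $\mathcal P\subseteq\mathbb R^m_{\ge0}$. We assume that $T^u\ge0$ and $0\le f_u(X)<\infty$ for all $u\neq r$ and $X\ge0$. This is the class ($k$Gen-P) of [21], without its boundedness requirement. We also write $Y_r(0)=\mathcal P$ and $f_r(0)=OPT$.

A set $K$ is *up-closed* if $y\in K$ and $y'\ge y$ imply $y'\in K$. Each $Y_u(X)$ with $u\ne r$ is up-closed.

A *0-1 program* is defined by the same recursion, with $X,y\in\{0,1\}^m$ and with $X+y$ denoting their union. Here $\mathcal P$ is any nonempty family of sets, and $Y_u(X)=\{y:X+y\in\mathcal F_u\}$ for a nonempty family $\mathcal F_u$ closed under supersets. At a leaf, $f_u(X)=\min_y(w^u\cdot y+\Phi_u(X+y))$, where $\Phi_u$ is any nonincreasing function with values in $[0,\infty]$ that is not identically infinite.

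**Claim 2.1** *In both classes, $0\le f_u(X)-f_u(X+Z)\le w^u\cdot Z$ for all $u\ne r$ and $X,Z\ge0$.*

**Proof :** Decisions that are feasible from $X$ remain feasible from $X+Z$, at no greater cost. Decisions that are feasible from $X+Z$ can be used from $X$ after buying $Z$ at $u$. ■

**Claim 2.2** *Let $\phi$ be a finite function of the form (1), with prices $w$ and $T\ge0$. For each $X\ge0$ there is an affine function $\ell(Z)=a-g\cdot Z$ with $0\le g\le w$, $\ell\le\phi$ on $\mathbb R^m_{\ge0}$, and $\ell(X)=\phi(X)$. We call it a cut of $\phi$ at $X$.*

**Proof :** Take $\ell(Z)=\pi\cdot(d-TZ)$, where $\pi\ge0$ is an optimal dual solution at $X$. The dual feasible region does not depend on $X$, and it includes the constraint $T^{\mathrm T}\pi\le w$. ■

Although expected costs cannot be estimated, their differences can. This observation also underlies [8].

**Lemma 2.3** *Fix $X$ and $w\geq 0$. Let $f\ge0$ be a random function with $0\le f(X)-f(X+y)\le\lambda w\cdot y$ for all $y$. Put $F(y)=w\cdot y+f(X+y)$ and $H=\mathrm E[F]<\infty$. Fix $y,y'$ and let $M=\max(H(y),H(y'))$. Then $|F(y)-F(y')|\le\lambda M$ always. Moreover, the average of $N$ independent copies of $F(y)-F(y')$ differs from its mean by more than $\gamma M$ with probability at most $2e^{-\gamma^2N/(6\lambda)}$.*

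**Proof :** Since $w\cdot y$ and $w\cdot y'$ are at most $M$, both $F(y)-f(X)$ and $F(y')-f(X)$ lie in $[-(\lambda-1)M,M]$. So $G=F(y)-F(y')$ satisfies $|G|\le\lambda M$. As $F\ge0$,
$$\mathrm E[G^2]\le\lambda M\,\mathrm E[F(y)+F(y')]\le2\lambda M^2.$$
Bernstein's inequality bounds the probability by $2\exp\big(-\gamma^2N/(4\lambda+4\lambda\gamma/3)\big)$. ■

## 3 Sampled trees

Fix integers $N_1,\dots,N_{k-1}\ge2$. The *sampled tree* at a node $u$ of level $t<k$ consists of $N_t$ independent random children of $u$, each given probability $1/N_t$ and each carrying its own independent sampled tree. Repeated draws of a child are kept as separate nodes. The whole tree takes at most $2N_1\cdots N_{k-1}$ samples.

The sampled tree defines a program of the same class. We denote its functions and optimal value by $\widehat f_u$, $\widehat h$ and $\widehat{OPT}$. The following downward bias is classical (see [14]).

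**Lemma 3.1** *$\mathrm E[\widehat f_u(X)]\le f_u(X)$. In particular $\mathrm E[\widehat h(x)]\le h(x)$ and $\mathrm E[\widehat{OPT}]\le OPT$.*

**Proof :** Use the true optimal purchase at $u$ in the sampled program, take expectations, and apply induction to the children. ■

**Outline of the proofs** The main task is to reverse this inequality up to a factor $1+\epsilon$. Section 4 gives the online algorithm. Section 5 runs it at every node, which yields both the reverse inequality and the main upper bound. Section 6 proves the reverse inequality for 0-1 programs and derives the SAA bounds, by treating each sampled subtree as one scenario of a 2-stage problem. Section 7 proves the lower bound and is independent of Sections 4–6.

## 4 An online algorithm with no additive error

Fix prices $w\in\mathbb R^m_{\ge0}$ and a nonempty polyhedron $K\subseteq\mathbb R^m_{\ge0}$. In round $j=1,\dots,N$ a player chooses $y_j\in K$. The player is then shown an affine function $a_j-g_j\cdot y$ with $0\le g_j\le\lambda w$ and $a_j\ge g_j\cdot y_j$. The cost function of the round is
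$$F_j(y)=w\cdot y+(a_j-g_j\cdot y)_+.$$
Let $N(\gamma)=c_0\lambda\gamma^{-2}\ln(2m\lambda/\gamma)$, for a sufficiently large absolute constant $c_0$.

**Lemma 4.1** *Suppose that $K$ is up-closed and $N\ge N(\gamma)$, or that $K$ is arbitrary and $N\ge\lambda N(\gamma)$. Then a deterministic strategy guarantees*
$$\sum_jF_j(y_j)\le(1+\gamma)\min_{y\in K}\sum_jF_j(y).$$

The strategy is an unnormalized multiplicative update [11], analyzed with the second-order inequality of [6]. As in [10], a little mass is added to every coordinate in each round. Online algorithms for comparators of unknown size are known [20], but their bounds contain an additive term fixed in advance. We avoid such a term by making the added mass proportional to the largest cost paid so far.

**Proof :** Coordinates with $w_i=0$ do not affect any $F_j$, so we project them out. After rescaling we may assume $w=\mathbf 1$. Put $\theta=\gamma/10$. Let $\eta=\theta/\lambda$ in the up-closed case and $\eta=\theta/\lambda^2$ otherwise. Set $\beta=\theta\eta/N$ and $L=16+\ln(m/\beta)$. For large $c_0$ the hypothesis gives $N\ge6L/(\theta\eta)$.

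Let $\mathrm{KL}(z,p)=\sum_i(z_i\ln(z_i/p_i)-z_i+p_i)\ge0$. We use the standard projection inequality: if $\tilde y>0$ and $p$ minimizes $\mathrm{KL}(\cdot,\tilde y)$ over $K$, then $\mathrm{KL}(z,p)\le\mathrm{KL}(z,\tilde y)$ for all $z\in K$.

*The strategy.* Let $y_1$ minimize $|y|$ over $K$. Write $C_j=F_j(y_j)$ and $M_j=\max_{i\le j}C_i$. If $M_j=0$, then $y_j=0$, and we play $0$ again. Otherwise choose any $\tilde y_{j+1}$ with
$$\frac{\beta M_j}m\le\tilde y_{j+1,i}-y_{j,i}\big(1+\eta(g_{j,i}-1)\big)\le\frac{2\beta M_j}m\quad\text{for all }i.\tag{2}$$
Let $p_{j+1}$ minimize $\mathrm{KL}(\cdot,\tilde y_{j+1})$ over $K$, and play any $y_{j+1}\in K$ with $|y_{j+1}-p_{j+1}|\le\beta M_j/(2m)$. The slack in these choices allows finite precision. The multipliers in (2) lie in $[0.9,1.1]$, so
$$|\tilde y_{j+1}|\le1.1|y_j|+2\beta M_j\le2M_j.\tag{3}$$

Fix $y\in K$. Put $A=\sum_jC_j$ and $B=\sum_jF_j(y)\ge N|y|$. Let $\tau$ be the first round with $C_\tau>|y|$. Every earlier round has $C_j\le F_j(y)$, so we are done if $\tau$ does not exist.

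*Round $\tau$.* We first show that $|y_\tau|\le L|y|$. This is clear if $\tau=1$ or $M_{\tau-1}=0$. Otherwise write $M=M_{\tau-1}\in(0,|y|]$, $p=p_\tau$ and $\tilde y=\tilde y_\tau$. The log-sum inequality, (2) and (3) give
$$|p|\Big(\ln\frac{|p|}{2M}-1\Big)\le\mathrm{KL}(p,\tilde y)-|\tilde y|\le\mathrm{KL}(y,\tilde y)-|\tilde y|\le|y|\ln\frac{m|y|}{\beta M}.$$
If $|p|\ge15|y|>2e^2|y|$, the left side is at least $|p|+|y|\ln(|y|/M)$, and hence $|p|\le|y|\ln(m/\beta)$. Thus in all cases $|p|\le(L-1)|y|$, and $|y_\tau|\le L|y|$. Since $a_\tau\le F_\tau(y)+\lambda|y|$, it follows that
$$C_\tau-F_\tau(y)\le(L+\lambda)|y|.\tag{4}$$

*Later rounds.* Let $z=y/(1-\theta)$ in the up-closed case and $z=y$ otherwise. Then $z\in K$ and $|z|\le2|y|$. In both cases
$$(1+\eta)|z|-(1-\eta\lambda)g_j\cdot z\le(1+3\theta)|y|-g_j\cdot y.\tag{5}$$
In the first case this uses $\eta\lambda=\theta$, and in the second it uses $\eta\lambda\,g_j\cdot y\le\theta|y|$.

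Put $\Gamma_j=\mathrm{KL}(z,p_j)$. Since $M_\tau>|y|$, the projection inequality, (2) and (3) give
$$\Gamma_{\tau+1}\le2|y|\ln(2m/\beta)+|\tilde y_{\tau+1}|\le4L|y|+2\beta M_\tau.\tag{6}$$
For $j>\tau$, (2) and the bound on $|y_j-p_j|$ give
$$\tilde y_{j+1,i}\ge p_{j,i}\big(1+\eta(g_{j,i}-1)\big),\qquad|\tilde y_{j+1}|\le|p_j|-\eta(|y_j|-g_j\cdot y_j)+3\beta M_j.$$
Now use $\ln(1+x)\ge x-x^2$ for $x\ge-\frac12$, together with $(g_{j,i}-1)^2\le1+\lambda g_{j,i}$. We obtain
$$\Gamma_{j+1}-\Gamma_j\le\mathrm{KL}(z,\tilde y_{j+1})-\Gamma_j\le\eta\big[(1+\eta)|z|-(1-\eta\lambda)g_j\cdot z-(|y_j|-g_j\cdot y_j)\big]+3\beta M_j.$$
Because $a_j\ge g_j\cdot y_j$, we have $C_j-F_j(y)\le(|y_j|-g_j\cdot y_j)-(|y|-g_j\cdot y)$. So by (5),
$$C_j-F_j(y)\le3\theta|y|+(\Gamma_j-\Gamma_{j+1}+3\beta M_j)/\eta.$$
Sum over $j>\tau$, and use (4), (6) and $M_N\le A$. This gives
$$A-B\le6L|y|/\eta+3\theta N|y|+3\theta A\le4\theta B+3\theta A.$$
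Therefore $A\le\frac{1+4\theta}{1-3\theta}B\le(1+\gamma)B$. ■

## 5 The sampling bound for $k$-stage linear programs

Let $\nu=1$ if $\mathcal P$ is up-closed, and $\nu=\lambda$ otherwise. Take $N_1\ge\nu N(\gamma)$ and $N_t\ge N(\gamma)$ for $t\ge2$. The following procedure passes cuts up the tree, as in nested Benders decomposition [3], and visits each sampled node once.

**Procedure** $\mathsf{Cut}(u,X)$, for $u$ at level $t$.

1. If $u$ is a leaf, let $\phi=f_u$ and go to step 4.
2. Run the strategy of Lemma 4.1 for $N_t$ rounds with $K=Y_u(X)$ and $w=w^u$. In round $j$, after $y_j$ is chosen, sample a child $v_j$ and compute $\ell_j=\mathsf{Cut}(v_j,X+y_j)$. Show the player the function $y\mapsto\ell_j(X+y)$.
3. Let $\phi(Z)=\min_{y\in Y_u(Z)}\big(w^u\cdot y+\frac1{N_t}\sum_j\ell_j(Z+y)_+\big)$.
4. If $u\ne r$, return a cut of $\phi$ at $X$.

At the root only $\phi(0)$ is used. For $u\ne r$, the function $\phi$ has the form (1), with one variable $s_j$ for each positive part, so Claim 2.2 applies. Hence $\ell_j$ has slope $-g_j$ with $0\le g_j\le w^{v_j}\le\lambda w^u$, and $\ell_j(X+y_j)\ge0$. These are the conditions of Lemma 4.1.

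The procedure defines a feasible randomized *policy*. On reaching an internal node $u$ with holdings $X$, run $\mathsf{Cut}(u,X)$ and buy one of $y_1,\dots,y_{N_t}$, chosen uniformly at random. At a leaf, solve (1). Let $W_u(X)$ be the expected cost of this policy from $(u,X)$ onward.

**Lemma 5.1** *For $u$ at level $t$, $\ f_u(X)\le W_u(X)\le(1+\gamma)^{k-t}\,\mathrm E[\widehat f_u(X)]$.*

**Proof :** The first inequality holds because the policy is feasible.

The nodes drawn during $\mathsf{Cut}(u,X)$ do not depend on the points $y_j$, so they form a sampled tree. For this tree we have $\phi\le\widehat f_u$. Indeed, by induction $\ell_j\le\widehat f_{v_j}$ everywhere, and $\widehat f_{v_j}\ge0$.

Let $U_u(X)$ be the expectation of $\phi(X)$ in the call $\mathsf{Cut}(u,X)$. It remains to prove $W_u(X)\le(1+\gamma)^{k-t}U_u(X)$, which we do by induction using the online-to-batch argument of [5]. At a leaf the two sides are equal. At an internal node, round $j$ uses fresh samples. So, given the earlier rounds, $\ell_j(X+y_j)$ has expectation $\sum_vq_vU_v(X+y_j)$. Hence
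$$\begin{aligned}W_u(X)&=\frac1{N_t}\sum_j\mathrm E\Big[w^u\cdot y_j+\sum_vq_vW_v(X+y_j)\Big]\\&\le(1+\gamma)^{k-t-1}\,\mathrm E\Big[\frac1{N_t}\sum_j\big(w^u\cdot y_j+\ell_j(X+y_j)\big)\Big].\end{aligned}$$
By Lemma 4.1, the last average is always at most $(1+\gamma)\phi(X)$. ■

**Theorem 5.2** *For every $k$-stage linear program the following hold.*

*(i) There is a feasible randomized policy of expected cost at most $(1+\epsilon)OPT$ that uses at most $\nu\mathcal N^{k-1}$ samples over all $k$ stages.*

*(ii) With $\nu\mathcal N^{k-1}\ln(2/\delta)$ samples one can find $\widehat x\in\mathcal P$ such that $h(\widehat x)\le(1+\epsilon)OPT$ with probability at least $1-\delta$.*

*For fixed $k$, both algorithms run in time polynomial in $\mathcal I$, $\lambda$, $1/\epsilon$ and $\ln(2/\delta)$.*

**Proof :** For (i), take $\gamma=\epsilon/(2k)$ and the smallest admissible $N_t$. Then $(1+\gamma)^{k-1}\le1+\epsilon$, and Lemmas 5.1 and 3.1 bound the cost. The calls made along one path use at most $4N_1\cdots N_{k-1}$ samples.

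For (ii), let $\theta=\epsilon/10$ and $R=\lceil\log_2(2/\delta)\rceil$. Generate $R$ independent first-stage decisions by (i), with accuracy $\theta$. Each such $x$ satisfies $h(x)\ge OPT$ and $\mathrm E[h(x)]\le(1+\theta)OPT$. By Markov's inequality, with probability at least $1-\delta/2$ some candidate has $h(x)\le(1+2\theta)OPT$.

Now draw a fresh sampled tree with $\lceil6\lambda\theta^{-2}\ln(4R/\delta)\rceil$ children at the root and the same $N_2,\dots,N_{k-1}$. Return the candidate $\widehat x$ that minimizes $\widehat h$. Put $H=\mathrm E[\widehat h]$, so that $H\le h\le(1+\theta)H$ by Lemmas 3.1 and 5.1. Let $x'$ be the candidate that minimizes $H$. By Claim 2.1, Lemma 2.3 applies to $f=\widehat f_v$, where both the child $v$ and its sampled tree are random. So with probability at least $1-\delta/2$ we have $H(\widehat x)-H(x')\le\theta H(\widehat x)$. When both events occur,
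$$h(\widehat x)\le\frac{(1+\theta)(1+2\theta)}{1-\theta}\,OPT\le(1+\epsilon)OPT.$$

For the running time, use rational parameters and basic solutions. The dual region in Claim 2.2 does not depend on $X$. So, by induction from the leaves, every cut has polynomial encoding length, wherever it is computed. Within one call, the first nonzero cost is incurred at the point $y_1$, and Lemma 4.1 with $y=y_1$ bounds all costs from above. Hence $|\ln M_j|$ is bounded, whenever $M_j>0$, by a polynomial in $\mathcal I$, the $N_t$ and the length of $X$. We may therefore choose all $\tilde y_j$ on one grid of polynomial precision. Each $y_j$ is then found by minimizing a strongly convex function over a bounded part of $K$ to polynomially many bits [9]. The length of $X$ thus grows only polynomially from each level to the next. ■

## 6 The SAA bound for linear and 0-1 programs

We first prove the analogue of Lemma 5.1 for 0-1 programs.

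**Lemma 6.1** *There is an absolute constant $c_1$ such that, in a 0-1 program with $N_2,\dots,N_{k-1}\ge c_1\lambda\gamma^{-2}(m+\ln(1/\gamma))$, every node $u$ at level $t\ge2$ satisfies $f_u(X)\le(1+\gamma)^{k-t}\,\mathrm E[\widehat f_u(X)]$.*

**Proof :** The claim is trivial at a leaf. Otherwise let $N=N_t$ and $\theta=\gamma/6$. The functions $F_j(y)=w^u\cdot y+\widehat f_{v_j}(X+y)$ are independent and identically distributed. Let $H$ be their mean, and let $y^*$ minimize $H$ over $Y_u(X)$. By induction $f_u(X)\le(1+\gamma)^{k-t-1}H(y^*)$. It therefore suffices to show $\mathrm E[\widehat f_u(X)]\ge(1-3\theta)H(y^*)$.

Let $\mathcal G_j$ be the event that, for every $y\in Y_u(X)$,
$$\frac1{N-1}\sum_{i\ne j}\big(F_i(y)-F_i(y^*)\big)\ge(1-\theta)H(y)-H(y^*).$$
This event is independent of $F_j$. By Lemma 2.3 and a union bound over at most $2^m$ points, it has probability at least $1-\theta$. The same lemma shows that the omitted term is at least $-\lambda H(y)\ge-\theta(N-1)H(y)$. Since $H(y)\ge H(y^*)$, on the event $\bigcup_j\mathcal G_j$ we have
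$$\widehat f_u(X)\ge\frac1N\sum_iF_i(y^*)-2\theta H(y^*).$$
All costs are nonnegative, so
$$\mathrm E[\widehat f_u(X)]\ge\frac1N\sum_i\mathrm E\big[\mathbf 1_{\mathcal G_i}F_i(y^*)\big]-2\theta H(y^*)\ge(1-3\theta)H(y^*).\qquad■$$

The next lemma applies to both classes. It is the only place where we discretize.

**Lemma 6.2** *Let $H=\mathrm E[\widehat h]$ and suppose that $h\le(1+\gamma)H$ on $\mathcal P$. Let $\rho\ge1$ and $N_1\ge6\lambda\gamma^{-2}\big(m\ln(1+4\rho\lambda/\gamma)+\ln(2/\delta)\big)$. With probability at least $1-\delta$, every $x\in\mathcal P$ with $w^r\cdot x\le\rho\,OPT$ satisfies*
$$(1-5\gamma)h(x)\le OPT+\widehat h(x)-\widehat{OPT}.$$

**Proof :** By Claim 2.1, $\widehat h$ and $H$ are $2\lambda$-Lipschitz in the seminorm $\sum_iw^r_i|x_i|$. Among the points in question, choose a maximal set with pairwise distances greater than $\gamma\,OPT/(2\lambda)$. A volume argument shows that this net has at most $(1+4\rho\lambda/\gamma)^m$ points.

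Let $x^*$ minimize $h$. By Lemma 2.3, with probability at least $1-\delta$ every net point $x'$ satisfies
$$H(x')-H(x^*)\le\widehat h(x')-\widehat h(x^*)+\gamma\max(H(x'),H(x^*)).$$
Given $x$, take its nearest net point $x'$. Passing from $x'$ to $x$ changes each of $H$ and $\widehat h$ by at most $\gamma\,OPT\le\gamma h(x)$, and the maximum above is at most $2h(x)$. Also $H(x^*)\le OPT$ and $\widehat h(x^*)\ge\widehat{OPT}$. Thus $H(x)\le OPT+\widehat h(x)-\widehat{OPT}+4\gamma h(x)$. Finally, $H(x)\ge(1-\gamma)h(x)$. ■

**Theorem 6.3** *Let $\alpha\ge1$ and $N_1\ge C\lambda m\epsilon^{-2}\ln\frac{2\alpha\lambda}{\epsilon\delta}$. For $t\ge2$, let $N_t\ge\mathcal N$ for a linear program, and $N_t\ge Ck^2\lambda\epsilon^{-2}(m+\ln(k/\epsilon))$ for a 0-1 program.*

*(i) With probability at least $1-\delta$, every minimizer $\widehat x$ of $\widehat h$ over $\mathcal P$ satisfies $h(\widehat x)\le(1+\epsilon)OPT$.*

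*(ii) Run an $\alpha$-approximation algorithm on each of $R=\lceil24\epsilon^{-1}\ln(2/\delta)\rceil$ independent sampled trees, and let $\widehat x$ be the first-stage decision of the cheapest solution found. With probability at least $1-\delta$, $h(\widehat x)\le\alpha(1+\epsilon)OPT$.*

**Proof :** Let $\gamma=\epsilon/12$. Lemma 5.1 or Lemma 6.1, applied at level 2 with accuracy $\gamma/(2k)$, gives $h\le(1+\gamma)H$.

For (i), Lemma 3.1 and Markov's inequality give $w^r\cdot\widehat x\le\widehat{OPT}\le(2/\delta)OPT$ with probability at least $1-\delta/2$. Apply Lemma 6.2 with $\rho=2/\delta$ and failure probability $\delta/2$.

Part (ii) uses the repetition idea of [8]. Each tree has $\widehat{OPT}>(1+\gamma)OPT$ with probability at most $1/(1+\gamma)\le e^{-\gamma/2}$. So, with probability at least $1-\delta/2$, the cheapest solution has cost $Z\le\alpha(1+\gamma)OPT$. In its tree, $w^r\cdot\widehat x\le\widehat h(\widehat x)\le Z$ and $\widehat{OPT}\ge Z/\alpha$. Apply Lemma 6.2 to every tree, with $\rho=2\alpha$ and failure probability $\delta/(2R)$. Then
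$$(1-5\gamma)h(\widehat x)\le OPT+(1-1/\alpha)Z\le\alpha(1+\gamma)OPT,$$
and $(1+\gamma)/(1-5\gamma)\le1+\epsilon$. ■

In the linear case the sampled problem is a single linear program on $O(N_1\mathcal N^{k-2})$ nodes. Since $(\ln m)^t\le t!\,m$ for every integer $t\geq 0$, part (i) has the following consequence.

**Corollary 6.4** *For a $k$-stage linear program, a $(1+\epsilon)$-optimal first-stage decision can be found with probability at least $1-\delta$ in time $(k\lambda/\epsilon)^{O(k)}\cdot\mathsf{poly}(\mathcal I,\ln(2/\delta))$, where the polynomial does not depend on $k$.*

## 7 A matching lower bound

**Theorem 7.1** *There is an absolute constant $c>0$ for which the following holds. Let $k\ge2$, $\lambda\ge2$, $\epsilon\le10^{-5}k^{-2}$ and $m\ge(\lambda/\epsilon)^{16}$. Suppose that, on every $k$-stage linear program with these parameters and $\mathcal P=\mathbb R^m_{\ge0}$, an algorithm returns $x\in\mathcal P$ with $h(x)\le(1+\epsilon)OPT$ with probability at least $1/2$. Then in the worst case it uses at least*
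$$\Big(\frac{c\lambda\ln m}{k^5\epsilon^2}\Big)^{k-1}$$
*samples. If $\mathcal P$ may instead be any polytope, it uses at least $\lambda$ times as many.*

The theorem concerns the four parameters that appear in the upper bound. The linear programs at the leaves of our construction have size $m^{O(\lambda/\epsilon^2)}$.

In the construction, each node other than the root has a hidden label, which is shared among its children by a linear code, as in secret sharing [15]. The purchase at a node encodes reports about the labels of its children, and the leaves charge for inconsistent reports.

### 7.1 Two ingredients

Let $Q$ be the power of 2 in $[16k^2,32k^2)$. The first lemma is a Gilbert–Varshamov argument.

**Lemma 7.2** *For every $n\ge1$ there are sets $\mathcal C_b\subseteq\mathbb F_Q^n$, one for each $b\in\mathbb F_Q$, with two properties. Any $\lfloor n/(4k)\rfloor$ coordinates of a uniform word of $\mathcal C_b$ are independent and uniform. Words from different sets agree in fewer than $n/k$ coordinates.*

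**Proof :** Let $\mathcal C^\perp$ be a maximal subspace with no nonzero word of weight at most $n/(4k)$. Then every coset of its dual $\mathcal C$ has the first property. By maximality, the Hamming balls of radius $n/(4k)$ around $\mathcal C^\perp$ cover $\mathbb F_Q^n$. So the number of words of $\mathcal C$ is at most the size of one ball, which is at most $(4ekQ)^{n/(4k)}\le Q^{n/(2k)}$.

By the Chernoff bound, a random word agrees with a fixed word in at least $n/k$ places with probability at most $(ek/Q)^{n/k}<Q^{-n/(2k)}$. Hence some word $\omega$ agrees with every word of $\mathcal C$ in fewer than $n/k$ places. Take $\mathcal C_b=\mathcal C+b\omega$. ■

The second lemma uses the fourth moment method [2].

**Lemma 7.3** *Let $d\ge4$ be a power of 4 and $L\ge1$ an integer. There is a matrix $A$ with $dL$ rows, $d^42^L$ columns and entries $\pm2\sqrt d$, such that the convex hull of its columns contains $[-1,1]^{dL}$.*

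**Proof :** Polynomials of degree at most 3 over $\mathbb F_d$ give a list of $d^4$ vectors $\sigma\in\{\pm1\}^d$ whose coordinates are uniform and 4-wise independent. For $a\in\mathbb R^d$ we have $\mathrm E(\sigma\cdot a)^2=\|a\|_2^2$ and $\mathrm E(\sigma\cdot a)^4\le3\|a\|_2^4$. Hölder's inequality gives
$$\mathrm E|\sigma\cdot a|\ge\|a\|_2/\sqrt3\ge\|a\|_1/(2\sqrt d).$$
Take as columns all vectors $2\sqrt d\,(\pm\sigma,\dots,\pm\sigma)$, with the $L$ signs chosen freely. For any $(a_1,\dots,a_L)\in\mathbb R^{dL}$, some column has inner product at least $\sum_i\|a_i\|_1$ with it. So no hyperplane separates a point of the cube from the convex hull. ■

### 7.2 The hard programs

Let $p$ be the power of 2 in $(\lambda/2,\lambda]$, and let $d$ be the largest power of 4 with $1000\epsilon k\sqrt d\le1$. Put
$$L=\lfloor\tfrac12\log_2m\rfloor,\qquad n=p\lfloor dL/Q\rfloor,\qquad\mu=1/(16\sqrt d).$$
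The hypotheses imply $p\geq 2$, $d\ge Q$, $\mu\ge60\epsilon k$ and $n=\Omega\big(\lambda\ln m/(k^4\epsilon^2)\big)$.

**Tree and labels** Every internal node has $n$ equally likely children. The children of the root receive independent uniform labels in $\mathbb F_Q$. If an internal node $u\ne r$ has label $b_u$, the labels of its children form a uniform word of $\mathcal C_{b_u}$, chosen with fresh randomness. The labels are drawn once and are then a fixed part of the instance. Only the label of a leaf appears in the data, and only at that leaf.

**Actions** Each stage $t<k$ owns $p$ *blocks* of $d^42^L$ actions. These actions cost $1/p$ up to and including stage $t$, and cost $1$ afterwards. Since $kp^8d^42^L\le m$, there is room for them. The remaining actions cost 1 and occur in no constraint.

A probability vector $\xi_B$ on a block $B$ encodes $n/p$ *reports* in $\mathbb R^Q$, namely consecutive pieces of $A\xi_B$. Thus the blocks of stage $t$ encode $n$ reports $z^t=(z^t_1,\dots,z^t_n)$, one for each child. The truthful report for label $b$ is the unit vector $\mathbf e_b$. By Lemma 7.3, any list of unit vectors can be encoded.

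**Leaf costs** Let $\mathcal K$ be the convex hull of the points $(\mathbf e_b,\mathbf e_{a_1},\dots,\mathbf e_{a_n})$ with $b\in\mathbb F_Q$ and $a\in\mathcal C_b$. We measure distance to $\mathcal K$ in the norm $\|(\sigma,z)\|=\|\sigma\|_\infty+\frac1n\sum_i\|z_i\|_\infty$. For the leaf $u$ reached by taking children $i_1,\dots,i_{k-1}$, let
$$\Psi_u(\xi)=\sum_{t=2}^{k-1}\mathrm{dist}\big((z^{t-1}_{i_{t-1}},z^t),\mathcal K\big)+\big\|z^{k-1}_{i_{k-1}}-\mathbf e_{b_u}\big\|_\infty,$$
$$f_u(X)=\min\{w^u\cdot y+\mu\Psi_u(\xi):\ y\ge0,\ \xi\le X+y,\ \text{each }\xi_B\text{ is a probability vector}\}.$$
Since $\Psi_u$ is nonnegative, convex and piecewise linear, this has the form (1). There are no constraints at internal nodes.

Given a first-stage decision $x$, normalize it to a probability vector on each block of stage 1, using a fixed vector where it is zero. Let $\mathrm{err}(x)$ be the average $\ell_\infty$ distance between the resulting reports and the truthful ones.

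**Lemma 7.4** *For every labeling, $OPT=k-1$ and $h(x)\ge k-1+\frac\mu3\,\mathrm{err}(x)$.*

**Proof :** Buying truthful reports at each stage costs $k-1$ and makes every $\Psi_u$ zero. It remains to prove the inequality. Fix an optimal continuation of $x$, and let $\xi$ be the vector that it chooses at the random leaf $u$.

For a block $B$ of stage $t$, let $X_B$ be the purchases in $B$ up to and including stage $t$. Let $\bar\xi_B$ be the normalization of $X_B$. Put $\mathsf{over}_B=(|X_B|-1)_+$, and let $\mathsf{late}_B$ be the total amount of $B$ bought after stage $t$. Feasibility gives $|X_B|\ge1+\mathsf{over}_B-\mathsf{late}_B$. So the amount spent on $B$ is
$$|X_B|/p+\mathsf{late}_B\ge1/p+\mathsf{over}_B/p+\mathsf{late}_B/2.\tag{7}$$
Also $|\xi_B-\bar\xi_B|=2|(\xi_B-\bar\xi_B)_+|\le2(\mathsf{over}_B+\mathsf{late}_B)$.

Let $\chi_B$ indicate that report $i_t$ belongs to $B$. Replacing $\xi_B$ by $\bar\xi_B$ moves each report of $B$ by at most $2\sqrt d\,|\xi_B-\bar\xi_B|$. It therefore changes $\mu\Psi_u$ by at most
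$$\tfrac14(1/p+\chi_B)(\mathsf{over}_B+\mathsf{late}_B).$$
The variable $\chi_B$ has mean $1/p$ and is independent of $\mathsf{over}_B$. So the expected change is at most $\mathrm E[\mathsf{over}_B/(2p)+\mathsf{late}_B/2]$. Summing over blocks and using (7) gives
$$h(x)\ge k-1+\mu\,\mathrm E[\Psi_u(\bar\xi)].\tag{8}$$

Next we claim that for $a\in\mathcal C_b$ and any $(\sigma,z)$,
$$(1-1/k)\|\sigma-\mathbf e_b\|_\infty\le\mathrm{dist}((\sigma,z),\mathcal K)+\frac1n\sum_i\|z_i-\mathbf e_{a_i}\|_\infty.\tag{9}$$
By the triangle inequality it suffices to check this for $(\sigma,z)\in\mathcal K$. Such a point is the mean of a random generator of $\mathcal K$, given by some $(b',a')$. Then $\|\sigma-\mathbf e_b\|_\infty=\Pr[b'\ne b]$ and $\|z_i-\mathbf e_{a_i}\|_\infty=\Pr[a'_i\ne a_i]$, so (9) follows from Lemma 7.2.

Let $E_t$ be the expected $\ell_\infty$ error of report $i_t$ of stage $t$ under $\bar\xi$. The reports of stage $t$ under $\bar\xi$ are fixed before $i_t$ is drawn, so $E_t$ is also their expected average error. By (9), $(1-1/k)E_{t-1}$ is at most $E_t$ plus the expectation of term $t$ of $\Psi_u(\bar\xi)$. The final term of $\Psi_u(\bar\xi)$ has expectation $E_{k-1}$. Hence
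$$\mathrm E[\Psi_u(\bar\xi)]\ge(1-1/k)^{k-2}E_1\ge\mathrm{err}(x)/3.\qquad■$$

Let $\kappa=\lfloor n/(4k)\rfloor+1$.

**Lemma 7.5** *Let $u\ne r$ lie $j$ levels above the leaves, and let $S$ be a set of fewer than $\kappa^j$ leaves of its subtree. Then the labels of $S$ are jointly independent of $b_u$.*

**Proof :** For $j=0$ the set is empty. Otherwise at most $\kappa-1$ children of $u$ have $\kappa^{j-1}$ or more leaves of $S$ in their subtrees. Given the labels of all children, the subtrees are independent. So by induction the conditional law of the labels of $S$ depends only on the labels of those at most $\kappa-1$ children. By Lemma 7.2, these labels are jointly uniform whatever $b_u$ is. ■

**Proof of Theorem 7.1 :** Let $n_1$ be the number of children of the root; for now $n_1=n$. If $h(x)\le(1+\epsilon)OPT$, Lemma 7.4 gives $\mathrm{err}(x)\le3\epsilon k/\mu\le1/20$. Then at least $9/10$ of the reports have error below $1/2$. Taking the largest coordinate of each report therefore recovers at least $9/10$ of the labels of the root's children.

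Suppose that the algorithm uses at most $n_1\kappa^{k-2}/10$ samples. Fix its random choices and those of the black box, which are independent of the labels. Each sample reveals at most one leaf label. So each possible transcript corresponds to the event that a specific set $S$ of leaves has specific labels. At most $n_1/10$ children of the root have $\kappa^{k-2}$ or more leaves of $S$ in their subtrees. These subtrees are independent, so by Lemma 7.5 the label of every other child is uniform given the transcript.

The expected fraction of labels recovered is thus at most $1/10+1/Q<1/5$. By Markov's inequality the success probability, averaged over labelings, is less than $1/2$. Hence more than $n_1\kappa^{k-2}/10$ samples are needed. As $\kappa>n/(4k)$, this proves the first bound.

For the second bound we change only stage 1. It now owns a single block, built from Lemma 7.3 with $p^2d$ in place of $d$. Its actions cost 1 at stage 1 and $p$ afterwards, and $\mathcal P$ is the set of probability vectors supported on this block. The block encodes $n_1=\lfloor p^2dL/Q\rfloor\ge pn$ reports, and the root has that many children.

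For this block $\bar\xi_B=x$ and $\mathsf{over}_B=0$, and the amount spent is $1+p\cdot\mathsf{late}_B$. Its reports enter $\Psi_u$ only through $z^1_{i_1}$. So replacing $\xi_B$ by $\bar\xi_B$ changes $\mu\Psi_u$ by at most
$$\mu\cdot2p\sqrt d\cdot2\,\mathsf{late}_B=p\cdot\mathsf{late}_B/4.$$
Thus (8) still holds, and the rest of the proof is unchanged. The bound gains a factor $p>\lambda/2$, and we absorb the 2 in $c$. ■

## 8 Applications

**Covering problems** In the relaxations of set cover, vertex cover and multicut on trees, the bounds $x\le\mathbf 1$ are redundant, so we may take $\mathcal P=\mathbb R^m_{\ge0}$. Theorem 5.2 gives a $(1+\epsilon)$-optimal fractional policy from $\mathcal N^{k-1}$ samples. Byrka and Srinivasan [4, Section 2.2] round a fractional cover stage by stage, losing a factor $b$ in expectation when each element lies in at most $b$ sets. Combining the two gives a $b(1+\epsilon)$-approximate integer policy. For fixed $k,\lambda,\epsilon$, this is a $2(1+\epsilon)$-approximation for $k$-stage vertex cover on $m$ vertices from $O(\log^{k-1}m)$ samples.

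**Facility location and multicommodity flow** In the linear programs for these problems in [21], the assignment and flow variables are the variables $s$ of (1), and upper limits on usable edge capacity can be imposed at the leaves. So $\mathcal N^{k-1}$ samples again suffice, where $m$ is the number of facilities or edges. The sample size does not depend on the number of clients or commodities.

**Network design** The $k$-stage Steiner tree and Steiner forest problems are 0-1 programs: the actions are edges, and $\Phi_u$ is $0$ on feasible edge sets and $\infty$ elsewhere. For fixed $k$, Theorem 6.3 turns any polynomial-time $\alpha$-approximation algorithm for explicit trees into one that finds an $\alpha(1+\epsilon)$-approximate first-stage decision in the black-box model. No linear relaxation is needed, and prices in different stages need not be proportional.
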